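# Calibrated for How Long?

Claude

*Autonomous unpublished manuscript*

### The Price of Joint Coverage for Fixed World Models Under Policy Shift

## Abstract

Occupancy ratios carry a one-step conformal guarantee from a collection policy to a deployment policy. A planner needs all $H$ prediction sets along its trajectory to cover together. We determine how conservative a radius fixed before deployment must be to guarantee this. A rule has *price* $\Gamma$ if it is valid at level $\alpha$ in every Markov environment with the given ratios, and its radius is at most the oracle radius at level $\alpha/\Gamma$. With polynomially many trajectories, and up to logarithms, the optimal price is
$$
H\ \text{ or }\ H^{3/4}\quad\text{for an arbitrary world model},\qquad
H^{1/2}\ \text{ or }\ H^{1/3}\quad\text{for an exact one}.
$$
The first rate in each pair holds when the ratios are bounded above, and the second when they are also bounded below. Three of the four rates are determined up to constants at every sample size above a polynomial threshold. In all four cases a constant price requires $e^{\Omega(H)}$ trajectories.

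The upper bounds start from a sharp change-of-measure inequality. If $P$ is Markov and each transition marginal of $Q$ is at most $C$ times that of $P$, then
$$
Q(\text{some step fails})\le 4C\sqrt H\;P(\text{some step fails}).
$$
It gives a single unweighted conformal radius that is valid for all such deployment laws at once.

## 1 Introduction

One uncovered transition is enough to void a plan. A robust planner surrounds each predicted transition with a set and assumes that the real system stays inside these sets for the whole episode. What must be calibrated is the probability, under the deployed policy, that any of the $H$ sets fails.

Mittal and Gupta (2026) treat a single transition. They identify the change of measure as an occupancy ratio times an action ratio and apply weighted conformal prediction. They leave joint trajectory coverage open. Two standard methods extend their guarantee. Weighting whole trajectories recovers the oracle radius, but can need exponentially many of them. A Bonferroni correction needs only one-step ratios, but overstates the failure probability by up to a factor $H$ when errors recur within an episode.

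We find the best compromise available to any distribution-free rule. Let $n$ be the number of calibration trajectories and $\ell=\min\{H,\log n\}$. The optimal inflation of the failure probability has the following order (Result 10).

| | Ratios bounded above | Ratios bounded above and below |
|---|---|---|
| **Arbitrary world model** | $H/\ell$ | $\min\{H^{3/4},\,H/\ell\}$, within a factor $\sqrt\ell$ |
| **Exact world model** | $\sqrt{H/\ell}$ | $\min\{H^{1/3},\,\sqrt{H/\ell}\}$ |

Validity is required in every environment in both rows. The second row asks for a small radius only when the model happens to be right. Bonferroni is therefore nearly optimal in the first entry and polynomially suboptimal in the other three. The table also shows that logged data cannot certify even a perfect model at constant price. With binary scores, the same rates govern off-policy certification of the probability that a policy ever violates a safety constraint.

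The upper bounds follow the conditional probability of a future failure along the trajectory. Its expected squared increments sum to at most twice the failure probability, whatever the horizon. Each increment depends on one transition, so one-step ratios can transport it. The lower bounds hide a memory in the state that the two policies erase at different speeds.

## 2 Occupancy ratios identify short segments

An *environment* consists of an initial law and kernels $K_h(\mathrm ds'\mid s,a)$, $h=1,\dots,H$, on standard Borel spaces. A Markov collection policy $b$ and a Markov deployment policy $\pi$ induce trajectory laws $P$ and $Q$. Write $T_h=(S_h,A_h,S_{h+1})$ and
$$
w_h=\frac{\mathrm dQ_{S_h}}{\mathrm dP_{S_h}}(S_h),\qquad
\rho_h=\frac{\mathrm d\pi_h(\cdot\mid S_h)}{\mathrm db_h(\cdot\mid S_h)}(A_h).
$$
The kernels are shared. On a block $I=\{s,\dots,t\}$, the likelihood ratio of $(T_h)_{h\in I}$ is therefore
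$$
W_I=w_s\prod_{h\in I}\rho_h. \tag{1}
$$
*One-sided overlap* means $w_h,\rho_h\le B$ for all $h$. *Two-sided overlap* adds $w_h,\rho_h\ge1/B$.

Fixed scores $R_h=r_h(T_h)\in[0,\infty)$ measure prediction error. A radius $q$ gives the sets $\{s':r_h(S_h,A_h,s')\le q\}$, and any dependence of their shape on time or state is part of $r_h$. Define the joint miscoverage and the oracle radius by
$$
f(q)=Q\Big(\max_{h\le H}R_h>q\Big),\qquad q^*(\beta)=\min\{q\ge0:f(q)\le\beta\}.
$$

The calibrator knows the *design*: the spaces, both policies, the functions $w_h$, the scores, and a world model. The world model is a candidate environment in which rollouts can be imagined. An environment is *compatible* if its occupancy ratios are the given $w_h$. A *rule* maps $n$ independent trajectories from $P$, and possibly independent randomness, to a radius $\hat q\in[0,\infty]$.

A rule is **valid** if $\mathbb E f(\hat q)\le\alpha$ in every compatible environment. It has **price** $\Gamma\ge1$ in an environment if
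$$
\Pr\{\hat q\le q^*(\alpha/\Gamma)\}\ge\tfrac12 .
$$
For each overlap condition we study two quantities.

- $\Gamma_{\rm any}$ is the infimum of $\Gamma\ge1$ such that every design has a valid rule with price $\Gamma$ in all compatible environments.
- $\Gamma_{\rm exact}$ is the same infimum when price $\Gamma$ is required only if the environment equals the world model.

Throughout,
$$
0<\alpha\le0.1,\qquad B\ge2,\qquad n\ge(BH/\alpha)^6,\qquad \ell=\min\{H,\log n\}. \tag{2}
$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $B$.

## 3 Transporting failure probabilities

Fix events $E_h$ determined by $T_h$. Let $F=\bigcup_hE_h$, and let $\tau$ be the first $h$ at which $E_h$ occurs, with $\tau=\infty$ outside $F$. For measurable functions $v_h$ of the state, with values in $[0,1]$ and $v_{H+1}=0$, put
$$
V_h=v_h(S_h),\qquad Z_h=\max\{\mathbf 1_{E_h},V_{h+1}\},\qquad D_h=Z_h-V_h .
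$$
We have $Z_h=V_{h+1}$ before $\tau$, and $Z_\tau=1$ on $F$. Telescoping gives, on every trajectory,
$$
\mathbf 1_F=V_1^2+\sum_{h=1}^H\mathbf 1\{\tau\ge h\}(Z_h^2-V_h^2)
\;\le\;\Phi:=V_1^2+\sum_{h=1}^H(Z_h^2-V_h^2)_+ . \tag{3}
$$
Each term of $\Phi$ is nonnegative and depends on one transition.

**Lemma 1 (Energy of the risk process).** *Let $\mathbb P$ be $P$ or $Q$, and let $p=\mathbb P(F)$. Take $v_h(s)=\mathbb P(E_h\cup\dots\cup E_H\mid S_h=s)$, the risk functions of $\mathbb P$. Then $\mathbb EZ_h=\mathbb EV_h\le p$, and*
$$
\mathbb EV_1^2+\sum_h\mathbb ED_h^2\le2p,\qquad
\sum_h\mathbb E(V_{h+1}-V_h)^2\le2p,\qquad
\mathbb E\Phi\le4\sqrt H\,p .
$$

*Proof.* The Markov property gives $\mathbb E[Z_h\mid S_h]=V_h$. Put $a_h=\mathbb E(Z_h-V_{h+1})=\mathbb EV_h-\mathbb EV_{h+1}$, so that $\sum_ha_h=p$. Since $0\le V_{h+1}\le Z_h\le1$, both
$$
\mathbb ED_h^2=\mathbb EZ_h^2-\mathbb EV_h^2
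\quad\text{and}\quad
\mathbb E(V_{h+1}-V_h)^2=\mathbb EV_{h+1}^2-\mathbb EV_h^2+2\,\mathbb E[V_h(Z_h-V_{h+1})]
$$
are at most $\mathbb EV_{h+1}^2-\mathbb EV_h^2+2a_h$. These bounds sum to $2p-\mathbb EV_1^2$. Finally, $(Z_h^2-V_h^2)_+\le2Z_h|D_h|$ and $\mathbb EZ_h^2\le p$. Cauchy–Schwarz gives $\mathbb E\Phi\le p+2\sqrt{Hp}\sqrt{2p}\le4\sqrt H\,p$. ∎

The proof uses only that past and future are independent given the current state. The lemma therefore also applies within a block, to the chain whose steps are whole blocks, and to the time-reversed chain.

**Proposition 2 (Square-root transfer).** *Let $Q'$ be any trajectory law with $Q'_{T_h}\le C\,P_{T_h}$ for every $h$. Then*
$$
Q'(F)\le4C\sqrt H\,P(F).
$$
*The order $\sqrt H$ cannot be improved.*

*Proof.* Use the risk functions of $P$ in (3). Then $Q'(F)\le\mathbb E_{Q'}\Phi\le C\,\mathbb E_P\Phi$, and Lemma 1 applies.

For sharpness, start uniformly on a cycle of length $d>H$. Let $S_{h+1}=S_h+A_h$ with $A_h=\pm1$, and let $E_h=\{S_{h+1}=0\}$. The failure probability is the expected number of distinct sites among $S_2,\dots,S_{H+1}$, divided by $d$. This is $O(\sqrt H/d)$ for fair actions. It is at least $H/(2d)$ when $+1$ has probability $3/4$. Here $C=3/2$. ∎

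The union bound gives $CH$ in place of $4C\sqrt H$.

Proposition 2 already yields a calibration method. Let $\hat q$ be the ordinary split conformal radius for the scores $\max_hR_h$ at level $\alpha/(4C\sqrt H)$. Its expected miscoverage under $P$ is at most that level (Vovk et al., 2005). Hence
$$
\mathbb E\sup_{Q'}Q'\Big(\max_hR_h>\hat q\Big)\le\alpha, \tag{4}
$$
where the supremum runs over all laws in the proposition. This method estimates no ratio. The planner may use its whole history and may be selected after $\hat q$ is known. The dynamics may also change, provided the bound on transition marginals holds.

## 4 Certifying a radius

From now on $E_h=\{R_h>q\}$, and $F_I=\bigcup_{h\in I}E_h$. A *certificate* is a family of trajectory statistics $G_q\in[0,\Lambda]$, computable from the design, such that $\mathbb E_PG_q\ge f(q)$ in every compatible environment. Let $\bar G_q$ be the calibration average. Given candidate radii $\mathcal Q$, set
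$$
\hat q=\min\{q\in\mathcal Q:\bar G_q\le\alpha/4\},\qquad\min\emptyset=\infty. \tag{5}
$$
The next lemma is the standard argument for risk control (Bates et al., 2021; Angelopoulos et al., 2021).

**Lemma 3 (From certificates to coverage).** *Suppose that $\mathcal Q$ is a fixed set of $k$ radii. Alternatively, suppose that $\mathcal Q=[0,\infty)$ and $G_q$ is nonincreasing and right-continuous in $q$, and put $k=1$. If $n\ge24(\Lambda/\alpha)\log(2k/\alpha)$, then rule (5) is valid. Each $q\in\mathcal Q$ with $\mathbb E_PG_q\le\alpha/8$ satisfies $\Pr(\hat q\le q)\ge1-\alpha/2$.*

*Proof.* Call $q$ bad if $f(q)>\alpha/2$. For bad $q$, the multiplicative Chernoff bound gives
$$
\Pr(\bar G_q\le\alpha/4)\le e^{-n\alpha/(16\Lambda)}\le\alpha/(2k).
$$
In the finite case, take a union bound. In the monotone case these events increase with $q$, so their union over bad $q$ obeys the same bound. Thus $\hat q$ is bad with probability at most $\alpha/2$, and $\mathbb Ef(\hat q)\le\alpha$. If $\mathbb E_PG_q\le\alpha/8$, the upper Chernoff bound gives $\Pr(\bar G_q>\alpha/4)\le e^{-n\alpha/(24\Lambda)}\le\alpha/2$. ∎

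Each certificate below splits the horizon into $J=\lceil H/L\rceil$ consecutive blocks of length at most $L$. Two of them use the *imagined risk*, defined by $v_{H+1}=0$ and
$$
v_h(s)=\iint\max\big\{\mathbf 1[r_h(s,a,s')>q],\,v_{h+1}(s')\big\}\,\widehat K_h(\mathrm ds'\mid s,a)\,\pi_h(\mathrm da\mid s), \tag{6}
$$
where $\widehat K_h$ is the kernel of the world model. For an exact model, these are the risk functions of $Q$.

### 4.1 One-sided overlap

**Proposition 4 (Block certificates).** *Under one-sided overlap there are certificates $G^{(1)}$ and $G^{(2)}$, bounded by $2BH\sqrt n$, with the following properties.*

1. *$G^{(1)}_q$ is nonincreasing and right-continuous in $q$, and $\mathbb E_PG^{(1)}_q\lesssim(H/\ell)f(q)$ in every compatible environment.*
2. *$\mathbb E_PG^{(2)}_q\lesssim\sqrt{H/\ell}\,f(q)$ when the model is exact.*

*Proof.* Take $L=\min\{H,\lfloor\log n/(2\log B)\rfloor\}$. Then $W_I\le B\sqrt n$ and $J\lesssim H/\ell$. Using the imagined risk, define
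$$
G^{(1)}_q=\sum_IW_I\mathbf 1_{F_I},\qquad
G^{(2)}_q=V_1^2+\sum_{I=\{s,\dots,t\}}W_I\Big(\max\{\mathbf 1_{F_I},V_{t+1}\}^2-V_s^2\Big)_+ .
$$
By (1), $\mathbb E_PG^{(1)}_q=\sum_IQ(F_I)$, which lies between $f(q)$ and $Jf(q)$. Likewise $\mathbb E_PG^{(2)}_q=\mathbb E_Q\Phi$, where $\Phi$ is formed for the chain of blocks. By (3), this is at least $f(q)$ however wrong the model is. For an exact model, Lemma 1 bounds it by $4\sqrt J\,f(q)$. ∎

The second bound tolerates model error. If each $v_h$ is within $\varepsilon$ of the true risk in $L^1(Q)$, the bound increases by at most $(4J+2)\varepsilon$, because squaring is 2-Lipschitz on $[0,1]$.

### 4.2 Two-sided overlap

Put $C=B^2$ and $\omega_h=w_h\rho_h\in[1/C,C]$. Energy bounds proved under $Q$ now hold under $P$ up to a factor $C$. This permits blocks much longer than $\log n$.

**Proposition 5 (Unweighted long blocks).** *Under two-sided overlap, with $L=\lceil\sqrt H\rceil$, the statistic*
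$$
G^{(3)}_q=4C\sqrt L\sum_I\mathbf 1_{F_I}
$$
*is a certificate. In every compatible environment, $\mathbb E_PG^{(3)}_q\le24C^2L^{3/2}f(q)$.*

*Proof.* Proposition 2 within each block gives $f(q)\le\sum_IQ(F_I)\le\mathbb E_PG^{(3)}_q$.

For the upper bound, use the true risk functions of $Q$, which enter only the analysis. If $I$ starts at $s$ and its first failure is at $t$, then $1=V_s+\sum_{h=s}^tD_h$. Consequently
$$
\mathbf 1_{F_I}\le2V_s^2+2L\sum_{h\in I}D_h^2 .
$$
Change measure from $P$ to $Q$ in each term and apply Lemma 1. Since $J\le L$,
$$
\sum_IP(F_I)\le C(2J+4L)f(q)\le6CLf(q).\qquad∎
$$

The certificate $G^{(2)}$ discards cancellation by taking positive parts. The next certificate keeps it. The obstacle is the factor $\mathbf 1\{\tau\ge h\}$ in (3), which depends on the whole past. Its conditional mean given the state is unknown, but the time-reversed energy bound shows that this mean varies slowly.

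**Proposition 6 (Cancellation certificate).** *Under two-sided overlap, take $L=\lceil H^{1/3}\rceil$ and use the imagined risk. For $h$ in a block ending at $t$, let $M_h=\sum_{j=h}^t\omega_jD_j$. Writing $s(I)$ for the start of $I$, define $G^{(4)}_q=2\Psi$, where*
$$
\Psi=V_1^2+\sum_h\omega_hD_h^2+\sum_h(V_{h+1}-V_h)^2+2\sum_IV_{s(I)}|M_{s(I)}|+5C\sum_hM_h^2 .
$$
*Then $G^{(4)}$ is a certificate bounded by $20B^6H^3$. For an exact model, $\mathbb E_PG^{(4)}_q\le34C^2Lf(q)$.*

*Proof.* The uniform bound follows from $|\omega_hD_h|\le C$. Write $f=f(q)$.

*Validity.* Let $Y_h=Q(\tau\ge h\mid S_h)$. The variables $1-Y_h$ form the risk process of the reversed chain. Lemma 1 and two-sided overlap give
$$
\sum_h\mathbb E_P(Y_{h+1}-Y_h)^2\le2Cf. \tag{7}
$$
Substitute $Z_h^2-V_h^2=D_h^2+2V_hD_h$ in the identity in (3). Under $Q$, the event $\{\tau\ge h\}$ is independent of $T_h$ given $S_h$. Hence
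$$
f\le\mathbb E_P\Big[V_1^2+\sum_h\omega_hD_h^2+2\sum_hY_hV_h\,\omega_hD_h\Big]. \tag{8}
$$
On a block $\{s,\dots,t\}$, summation by parts gives
$$
\sum_{h=s}^tY_hV_h\,\omega_hD_h=Y_sV_sM_s+\sum_{h=s+1}^t(Y_hV_h-Y_{h-1}V_{h-1})M_h .
$$
The first term is at most $V_s|M_s|$. Since $Y$ and $V$ lie in $[0,1]$, twice the $h$th summand is at most
$$
2\big(|Y_h-Y_{h-1}|+|V_h-V_{h-1}|\big)|M_h|
\le\frac{(Y_h-Y_{h-1})^2}{4C}+(V_h-V_{h-1})^2+5CM_h^2 .
$$
With (7) and (8), this gives $f\le\mathbb E_P\Psi+f/2$. Thus $f\le\mathbb E_PG^{(4)}_q$.

*Exact model.* By (6), the variables $\omega_hD_h$ are now martingale differences under $P$. Put $e_I=\sum_{h\in I}\mathbb E_P\,\omega_h^2D_h^2$, so that $\mathbb E_PM_h^2\le e_I$ for $h\in I$. Lemma 1 gives $\sum_Ie_I\le2Cf$ and $\mathbb E_PV_h^2\le Cf$. Bound the first three terms of $\Psi$ by Lemma 1 and the fourth by Cauchy–Schwarz:
$$
\mathbb E_P\Psi\le2f+2Cf+2\sqrt{JCf}\sqrt{2Cf}+10C^2Lf .
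$$
Since $J\le L^2$, this is at most $17C^2Lf$. ∎

## 5 Hidden memory limits every rule

### 5.1 Concealing a latent state

All policies in this section ignore the state. A *machine* is a controlled Markov chain $\chi_h$ on a standard Borel space, with an observation $O_h$ determined by $\chi_h$. Its score $R_h\in\{0,1\}$ is a fixed function of $O_{h+1}$. The machine is *balanced* if each $\chi_h$ has the same law under both policies.

**Lemma 7 (Two machines).** *Consider balanced machines 0 and 1 with the same observation space and score. Suppose that, under $b$, their joint laws of actions and observations are within total variation $1/(20n)$. Suppose that, under $\pi$, their probabilities of ever scoring 1 satisfy*
$$
f_0\le\alpha/\Gamma,\qquad f_1\ge3\alpha .
$$
*Then $\Gamma_{\rm any}\ge\Gamma$ under any overlap condition that the policies satisfy. If machine 0 has $O_h=\chi_h$, then also $\Gamma_{\rm exact}\ge\Gamma$.*

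*Proof.* Fix a Borel injection $\iota$ of the latent space into $\mathbb R/\mathbb Z$. For an array $\theta=(\theta_{h,i})$ in $\mathbb R/\mathbb Z$, define the state
$$
S_h=\big(O_h,\;i_h,\;\iota(\chi_h)+\theta_{h,i_h}\big),
$$
where the $i_h$ are independent and uniform on $\{1,\dots,k\}$. For fixed $\theta$ the state determines $\chi_h$, so this is a Markov environment. Balance gives $w_h\equiv1$. All these environments are therefore compatible with one design.

Draw the entries of $\theta$ independently and uniformly. Unless two calibration trajectories use the same index at the same time, the third coordinates are independent uniforms, independent of everything else. The exception has probability at most $(H+1)n^2/k$, which we make at most $1/40$. The two calibration laws, averaged over $\theta$, are then within total variation $1/20+2/40=1/10$.

Suppose a rule has price $\Gamma$ in the environments of machine 0. There $q^*(\alpha/\Gamma)=0$, so the rule returns $0$ with probability at least $1/2$. In some environment of machine 1 it then returns $0$ with probability at least $0.4$. Its miscoverage there is at least $1.2\alpha$, so it is not valid.

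If machine 0 is fully observed, make its last two coordinates independent uniform noise instead. This is a single compatible environment. Take it as the world model and repeat the argument. ∎

### 5.2 A pointer that moves at two speeds

We use two pairs of policies, both with $B=2$.

- **One-sided pair.** Actions are $\{0,1\}$, $b$ is uniform, and $\pi$ always plays $0$.
- **Two-sided pair.** Actions are $\{-1,1\}$, $b(1)=3/4$, and $\pi$ is uniform.

In both pairs the mean action is $1/2$ under $b$ and $0$ under $\pi$. Put $\lambda=\lceil8\log(80nH^2)\rceil$. We may assume $\log n\le H$, since otherwise the bounds below follow from $\Gamma\ge1$. By (2), $\lambda\asymp\ell$.

For an integer $m\ge\lambda$, take a cycle made of $H+2$ *cells* of $m$ consecutive sites. A pointer starts uniformly and moves by $U_{h+1}=U_h+A_h$. The cycle is too long for it to wrap around. We need two facts.

First, under $b$, Hoeffding's inequality shows that $j\ge4m$ actions sum to less than $m$ with probability at most $e^{-j/32}\le e^{-\lambda/8}$. A union bound gives an event $\mathcal G$, determined by the actions, with $P(\mathcal G^c)\le1/(80n)$. On $\mathcal G$,
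$$
\text{any two times at least }4m\text{ apart have their pointers in different cells.} \tag{9}
$$

Second, let $N$ be the number of cells visited in $j$ consecutive steps under $\pi$. For the one-sided pair $N=1$. For the two-sided pair, $N\le2+(\text{diameter of the path})/m$, and Doob's inequality bounds the $L^2$ norm of the diameter by $4\sqrt j$. Thus
$$
\|N\|_2\le6\quad\text{for all }j\text{ (one-sided pair), and for }j\le m^2\text{ (two-sided pair).} \tag{10}
$$

### 5.3 Repeated failures can imitate fresh ones

**Proposition 8 (Arbitrary model).** *Under one-sided overlap, $\Gamma_{\rm any}\gtrsim H/\ell$. Under two-sided overlap, $\Gamma_{\rm any}\gtrsim\min\{H^{3/4}/\sqrt\ell,\,H/\ell\}$.*

*Proof.* Take $m=\lambda$ for the one-sided pair and $m=\max\{\lambda,\lceil\sqrt H\rceil\}$ for the two-sided pair. Let $k=\lceil2\sqrt{m\lambda}\rceil+2$. It suffices to show $\Gamma_{\rm any}\ge H/(120k)$, and we may assume $H\ge100k$.

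Add an independent uniform pointer on a cycle of length $k(3H+2)$, moving by $U'_{h+1}=U'_h+2A_h-1$. Its increments lie in $[-3,1]$. They have mean $0$ under $b$ and mean $-1$ under $\pi$. Call each set $\{jk,jk+1,jk+2\}$ a *mark*.

Both machines store independent Bernoulli labels with mean $p=20\alpha k/H$, drawn at the start of the episode. Machine 0 has one label for each cell of $U$. Machine 1 has one for each pair (cell of $U$, mark of $U'$). The observation is the current label when $U'_h$ is on a mark, and $0$ otherwise. The score is $R_h=O_{h+1}$. Actions translate uniform pointers, so both machines are balanced.

*Under $b$.* By Hoeffding's inequality, $U'$ moves a distance $2\sqrt{m\lambda}$ or more over a given interval of fewer than $4m$ steps with probability at most $2e^{-\lambda/8}$. Exclude these events for all intervals, and exclude $\mathcal G^c$. This removes action sequences of total probability at most $3/(80n)$. Distinct marks are at least $2\sqrt{m\lambda}$ apart. By (9), each cell is then seen together with at most one mark. Given such actions and the initial pointers, the two machines have the same observation law.

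*Under $\pi$.* By (10), $f_0\le6p=120\alpha k/H$. By Chebyshev's inequality, $U'$ descends by at least $H/2$ between times $2$ and $H+1$ with probability at least $0.9$. It cannot jump over a mark, so it then visits at least $H/(2k)-2\ge H/(4k)$ marks. These carry distinct labels in machine 1. Hence $f_1\ge0.9(1-e^{-5\alpha})\ge3\alpha$. Lemma 7 completes the proof. ∎

### 5.4 Replayed noise can imitate an exact model

**Proposition 9 (Exact model).** *Under one-sided overlap, $\Gamma_{\rm exact}\gtrsim\sqrt{H/\ell}$. Under two-sided overlap, $\Gamma_{\rm exact}\gtrsim\min\{H^{1/3},\sqrt{H/\ell}\}$.*

*Proof.* Take $m=\lambda$ for the one-sided pair and $m=\max\{\lambda,\lceil H^{1/3}\rceil\}$ for the two-sided pair. Put $L=\lceil\sqrt{mH}\rceil$ and $J=\lfloor H/L\rfloor$. For the two-sided pair, $L\le m^2$. It suffices to show $\Gamma_{\rm exact}\gtrsim J$, and we may assume $J\ge400$.

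The observation is a point $X_h$ of the torus $(\mathbb R/d\mathbb Z)^3$. It starts uniformly and moves by $X_{h+1}=X_h+\xi_h$. The score indicates that $X_{h+1}$ lies in a fixed coordinate cube of side $\sqrt H$. Choose $d$ so that the cube has volume fraction $p=4000\alpha/J\le1$.

*Machine 0* uses independent $\xi_h\sim\mathcal N(0,I_3)$ and is fully observed. To reach the cube, it must start within sup-norm distance $\Xi=\max_h\|\xi_1+\dots+\xi_h\|_\infty$ of it. Doob's inequality gives
$$
f_0\le p\,\mathbb E\big(1+2\Xi/\sqrt H\big)^3\lesssim p\lesssim\alpha/J .
$$

*Machine 1* stores the pointer $U$ and a table $\kappa$ of independent $\mathcal N(0,I_3)$ vectors, drawn at the start of the episode. It uses
$$
\xi_h=\kappa\big(\lceil h/L\rceil,\ \text{cell of }U_h,\ h\bmod4m\big).
$$
Each action preserves the product law of $(X,U,\kappa)$, so the machine is balanced. By (9), no entry is read twice on $\mathcal G$. Under $b$, the machines are therefore within total variation $1/(80n)$.

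It remains to show $f_1\ge3\alpha$. Under $\pi$, let $\nu$ count the checkpoints $X_{eL+1}$, $e=1,\dots,J$, that lie in the cube. Each checkpoint is uniform and independent of the pointer path and the table. In particular, $\mathbb E\nu=Jp$.

Consider two checkpoints $j$ blocks apart. Let $N_1,\dots,N_j$ count the cells visited in the blocks between them. The $jL$ steps read at most $4m\sum_iN_i$ distinct entries. Given the pointer path, the displacement is $\mathcal N(0,\sigma^2I_3)$, where $\sigma^2$ is the sum of the squared numbers of times the entries are read. Cauchy–Schwarz and (10) give
$$
\sigma^2\ge\frac{(jL)^2}{4m\sum_iN_i}\ge\frac{j^2H}{4\sum_iN_i},
\qquad\big\|H/\sigma^2\big\|_2\le\frac{24}{j}.
$$
A one-dimensional Gaussian wrapped modulo $d$ has density at most $1/d+1/(\sqrt{2\pi}\sigma)$, by unimodality. Also $(x+y)^3\le2x^3+12y^3$ for $x,y\ge0$. Both checkpoints therefore lie in the cube with probability at most
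$$
p\,\mathbb E\Big(p^{1/3}+\sqrt{H/(2\pi\sigma^2)}\Big)^3\le p\,\big(2p+90j^{-3/2}\big).
$$
Summing over pairs gives $\mathbb E\nu^2\le500Jp+2(Jp)^2$. Hence
$$
f_1\ge\frac{(\mathbb E\nu)^2}{\mathbb E\nu^2}\ge\frac{4000\alpha}{500+8000\alpha}\ge3\alpha ,
$$
and Lemma 7 applies. ∎

**Result 10 (The price of joint coverage).** *Assume (2). Under one-sided overlap,*
$$
\Gamma_{\rm any}\asymp\frac H\ell,\qquad\Gamma_{\rm exact}\asymp\sqrt{\frac H\ell}.
$$
*Under two-sided overlap,*
$$
\min\Big\{\frac{H^{3/4}}{\sqrt\ell},\frac H\ell\Big\}\lesssim\Gamma_{\rm any}\lesssim\min\Big\{H^{3/4},\frac H\ell\Big\},
\qquad
\Gamma_{\rm exact}\asymp\min\Big\{H^{1/3},\sqrt{\frac H\ell}\Big\}.
$$

*Proof.* Propositions 8 and 9 give the lower bounds.

Each certificate of Section 4 is bounded by $\max\{2BH\sqrt n,\,20B^6H^3\}$, so (2) implies the sample condition of Lemma 3 with $k=1$. Each satisfies $\mathbb E_PG_q\le\gamma f(q)$ in the relevant environments, for a known $\gamma$. At $q=q^*(\alpha/(8\gamma))$, its mean is at most $\alpha/8$.

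For $G^{(1)}$ and $G^{(3)}$, use $\mathcal Q=[0,\infty)$. For $G^{(2)}$ and $G^{(4)}$, let $\mathcal Q$ consist of the world model's own oracle radius at level $\alpha/(8\gamma)$. Lemma 3 gives validity and price $8\gamma$. Under two-sided overlap, choose the applicable certificate with the smaller $\gamma$. ∎

A larger finite $\mathcal Q$ lets the model-based rules adapt to an imperfect model, at a logarithmic cost in $n$. One rule can also serve both rows of the table. Run the two rules at level $\alpha/2$ and return the smaller radius; their miscoverage bounds add.

## 6 What the occupancy ratio contributes

The certificates $G^{(1)}$ and $G^{(2)}$ accept learned ratios. Suppose $\widehat w_h\in[0,B]$ is fitted on independent data and $\mathbb E_P|w_h-\widehat w_h|\le\varepsilon$ for all $h$. Products of action ratios have conditional mean one, so the certificate means change by at most $J\varepsilon$. Calling $q$ bad when $f(q)>\alpha/2+J\varepsilon$ in the proof of Lemma 3 gives joint miscoverage at most $\alpha+J\varepsilon$. The classifier-regret bound of Mittal and Gupta (2026) is one source of such an $\varepsilon$.

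Under two-sided overlap, we can say what is lost if the ratio is not learned at all.

**Proposition 11 (Withheld ratios).** *Suppose the $w_h$ are withheld, so that rules must be valid in every environment satisfying two-sided overlap. Then the two-sided bounds on $\Gamma_{\rm any}$ in Result 10 still hold, while $\Gamma_{\rm exact}\asymp\sqrt{H/\ell}$.*

The proof is in Appendix A. Knowing the ratio thus leaves the exponent $3/4$ unchanged, and improves the exact-model exponent from $1/2$ to $1/3$.

## 7 Relation to prior work

**Conformal prediction under policy shift.** Tibshirani et al. (2019) introduced weighted conformal prediction, and Mittal and Gupta (2026) apply it to one-step world-model queries. Foffano et al. (2023) predict returns off-policy. Kuipers et al. (2024) construct joint trajectory regions from products of action ratios. Without policy shift, joint regions come from a union bound (Lindemann et al., 2023) or a maximum score (Cleaveland et al., 2024). We know of no earlier work that determines the conservativeness forced by marginal ratios.

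**Change of trajectory measure.** Liu et al. (2018) use occupancy ratios to avoid exponential variance for additive values. The cycle in Proposition 2 is a version of their motivating example. The segment weights (1) follow Yuan et al. (2021). The closest inequality to Proposition 2 is Lemma 3 of Jia et al. (2025), which transports second moments of additive functionals at cost $O(CH^3)$. Applied to the number of failures, it does not improve on the union bound.

**Martingale certificates.** Supermartingale barriers are classical in safety verification (Prajna et al., 2007). They require a drift condition at every state, whereas (3) holds for arbitrary functions and is checked on average. Mertens and Zamir (1977) studied the square-root growth of the variation of a bounded martingale, which is the mechanism behind Lemma 1. Braverman et al. (2014) use a related potential argument for regular branching programs. Hunter (1976) improves the union bound with pairwise intersections.

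**Offline lower bounds.** Concealing latent structure in a large state space is an established technique (Foster et al., 2022; Jia et al., 2024), and Lemma 7 is an instance of it. Jajoo (2026) uses logging actions that erase relevant memory. Ren and Xie (2026) prove an exponential bound for learning all-success objectives from outcome labels; in our problem every score is observed. Our tables read by a moving pointer are random sceneries in the sense of Kesten and Spitzer (1979).

## 8 Discussion

A world model can help to calibrate itself without being trusted. Its imagined rollouts propose a risk function, and real transitions measure how much that function moves. A poor proposal enlarges the radius but preserves validity.

The exact-model price comes from committing to a radius before deployment. Suppose instead that a monitor may abstain at step $h$ when the imagined risk $V_h$ exceeds $1/2$. A failure without abstention forces $D_h\ge1/2$. In every environment, the probability of any such failure is therefore at most $4\,\mathbb E_P\sum_h\omega_hD_h^2$, which logged data can estimate. For an exact model, Lemma 1 bounds this by $8f(q)$. The monitor then abstains with probability at most $2f(q)$, because $V_h$ is a nonnegative supermartingale under $Q$. A system that can stop safely pays a constant factor where one that must commit pays a power of $H$.

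## 9 Limitations

The two-sided bounds on $\Gamma_{\rm any}$ differ by up to $\sqrt\ell$. They identify the exponent for polynomial $n$ and agree once $\ell\ge\sqrt H$, but we have not closed the gap between these regimes. We have not optimized the dependence on $B$ or the threshold in (2).

The collection policy must be Markov in the observed state. The lower bounds use large state spaces and irregular kernels, so smoothness or fast mixing may permit smaller prices. Price is measured on the probability scale, and its effect on the radius depends on the tail of the scores.

## Disclosure

This paper was written by a large language model. Its proofs have not been machine-checked.

## A Proof of Proposition 11

**Upper bounds.** The certificate $G^{(3)}$ does not use $w_h$. In $G^{(1)}$ and $G^{(2)}$, replace $w_s$ by $B$. Since $w_s\le B\le B^2w_s$, both remain certificates, and their means grow by at most a factor $B^2$.

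**Lower bounds.** Proposition 8 continues to hold when less is known. For $\Gamma_{\rm exact}$, balance entered Lemma 7 only to make the environments compatible. It now suffices that the likelihood ratio of each latent marginal lies in $[1/2,2]$.

Use the two-sided pair with $m=\lambda$. Split time into periods of $4m$ steps and let $J=\lfloor H/(4m)\rfloor$. We may assume that $J$ exceeds a large absolute constant. The observation is a walk with steps $\pm1$ on a cycle of length $d$, started uniformly. The score indicates arrival at $0$. Machine 0 uses independent fair steps, so $f_0\le(1+4\sqrt H)/d$.

At the start of each period, machine 1 draws a fresh uniform pointer and a fair sign for every cell. It also draws a sign $\zeta$ that agrees with the sign of the pointer's cell with probability $7/12$. At the end of the period it computes
$$
\beta=\zeta\times(\text{sign of the pointer's current cell})
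$$
and discards the pointer, the cell signs and $\zeta$. The steps of the next period are the coordinates of $\beta\,\operatorname{sgn}(\sum_i\eta_i)\,\eta$, where $\eta$ is a fresh uniform element of $\{\pm1\}^{4m}$ and $\operatorname{sgn}0=1$. The first period uses a fair $\beta$.

*Overlap.* Under either policy, the latent state has four independent parts: the position, $\eta$, $\beta$, and the triple (pointer, cell signs, $\zeta$). The first two are uniform. The last two have densities in $[5/6,7/6]$ relative to the uniform laws. The likelihood ratio therefore lies in $[(5/7)^2,(7/5)^2]\subset[1/2,2]$.

*Under $b$.* On $\mathcal G$, the pointer ends every period in a different cell from the one where it began. Given such actions, the signs $\beta$ are independent and fair, and so are the steps. The machines are within total variation $1/(80n)$.

*Under $\pi$.* The pointer's expected absolute displacement over a period is at most $2\sqrt m$. It ends in its starting cell with probability at least $1-2/\sqrt m\ge1/2$, so $\mathbb E\beta\ge1/12$. The period displacements $\beta|\sum_i\eta_i|$ are independent and have second moment $4m$. After the first period, their means are at least an absolute constant times $\sqrt m$.

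By Chebyshev's inequality, the unwrapped walk visits at least $cJ\sqrt m$ sites with probability at least $1/2$, for an absolute $c>0$. Take $d=\lfloor cJ\sqrt m/(6\alpha)\rfloor$. The uniform start gives $f_1\ge3\alpha$, while $f_0\lesssim\alpha\sqrt{m/H}$. The argument of Lemma 7 yields $\Gamma_{\rm exact}\gtrsim\sqrt{H/\ell}$. ∎
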